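\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc Large deviations principles without continuity or exponential moments, for empirical means and for kernel estimators of the regression}

\vspace{0.8cm}
{\bf Abstract :}\ \parbox[t]{10cm}{\small
Kernel regression estimators are discontinuous functions of sums. We study the large deviations of such functions without exponential moments. For the empirical mean of an arbitrary distribution on $\R^m$, we find the largest $\gamma\leq1$ such that Cram\'er's upper bound, multiplied by $\gamma$, holds on all Borel sets. If supporting hyperplanes carry no mass, the full large deviations principle holds if and only if $\gamma=1$. For such distributions and $m\geq3$, a moment of order $\alpha$ ensures $\gamma\geq2\alpha/(2\alpha+m-2)$, which is sharp. We deduce that every Borel function of finitely many empirical moments satisfies a large deviations principle, provided the observations have a density and moments of all orders. We then treat kernel sums, for piecewise smooth nondegenerate kernels of any sign (the uniform kernel is excluded), under polynomial moment and regularity conditions on the density. This gives a full principle for local polynomial estimators of every degree $p\geq1$, and for every scale invariant Borel function of the semi-recursive sums.}
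\end{center}

\noindent{\bf AMS Subj. Classification:} 60F10, 62G08\\
{\bf Key words and phrases :} Cram\'er's theorem ; Contraction principle ; Nadaraya-Watson estimator ; Local polynomial estimator ; Recursive kernel estimator

\section{Introduction}

Consider independent copies $(X_i,Y_i)$ of a vector $(X,Y)\in\R^d\times\R^q$ with density $f$. Write $g$ for the density of $X$ and $r(x)=\E(Y|X=x)$. Most kernel estimators of $r(x)$ have the form $H(T_n)$, where $T_n$ is a vector of kernel sums and $H$ involves a division or a matrix inversion. We show that the large deviations of $H(T_n)$ can be determined with no continuity assumption on $H$ and no exponential moment of $Y$.

We use the following terminology. A sequence $(Z_n)$ in a separable metric space satisfies a large deviations principle (LDP) with speed $\nu_n\to\infty$ and rate function $J$ if $J$ is lower semicontinuous with values in $[0,\infty]$ and, for $U$ open and $V$ closed,
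\[
\liminf_{n\to\infty}\nu_n^{-1}\log\PP[Z_n\in U]\geq-\inf_UJ,\qquad
\limsup_{n\to\infty}\nu_n^{-1}\log\PP[Z_n\in V]\leq-\inf_VJ.
\]
The rate function is good if its level sets are compact. The weak LDP requires the second bound for compact sets only.

For $d=q=1$, the large deviations of the Nadaraya-Watson estimator were obtained by Louani \cite{Lou} and sharpened by Joutard \cite{Jou}. Their method uses the fact that a one-sided deviation of a ratio is a half-space event. Mokkadem, Pelletier and Thiam \cite{MPT} considered arbitrary $d$ and $q$, and also the semi-recursive estimator. Assuming all exponential moments finite, they proved a LDP for the numerator and the denominator jointly. The ratio is not continuous, and they obtained for it a lower bound with a function $J^*$ and, under an additional Condition (C), an upper bound with a function $J\leq J^*$. These agree in some cases, for instance for nonnegative kernels whose support has infinite measure. Cherfi \cite{Che} and Louani and Ould Maouloud \cite{LO} later treated functional covariates. For heavy tails, Ben-Hamou and Guyader \cite{BG} proved deviation inequalities, optimal up to constants, for median-of-means versions of these estimators.

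Both obstacles are already present for the mean $\bar\xi_n$ of $n$ independent copies of a vector $\xi\in\R^m$. The weak LDP always holds, with the Cram\'er transform $I$ as rate function (Bahadur and Zabell \cite{BZ}). To handle a general statistic $H(\bar\xi_n)$ one needs
\begin{equation}\label{chern}
\limsup_{n\to\infty}n^{-1}\log\PP[\bar\xi_n\in A]\leq-\inf_AI
\end{equation}
for sets $A=H^{-1}(V)$, which may be neither bounded nor closed. This bound is always true for $m=1$. Slaby \cite{Sla} showed that it can fail on open sets for $m\geq2$, and gave regularity conditions under which it holds on Borel sets. Dinwoodie \cite{Din} showed that, without exponential moments, it can fail on a closed subset of $\R^3$. On the other hand, Shao \cite{Shao} and Dembo and Shao \cite{DS} found that certain self-normalized statistics need no moment at all.

Our first aim is to decide when \eqref{chern} holds on all Borel sets. We give a necessary and sufficient condition, valid for every distribution on $\R^m$, which is an integrability condition on a single observation. When supporting hyperplanes carry no mass, the same condition characterizes the full LDP, and we determine which moments imply it. In dimension $m\geq3$, polynomial moments of all orders are enough and no single one is. In dimension $2$, the same is true of logarithmic moments. When the condition holds and some $\bar\xi_j$ has a density, we prove that
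\[
\lim_{n\to\infty}n^{-1}\log\PP[\bar\xi_n\in A]=-\essinf_AI\qquad\mbox{for every Borel set }A.
\]
The contraction principle is then valid for all Borel maps. Essential infima appear, under Cram\'er's condition, in Barbe and Broniatowski \cite{BB}. To our knowledge, the criterion, the moment thresholds and this limit without exponential moments are new.

Our second aim is to carry the result over to kernel sums, recursive or not. Here the window may be empty, which has an exponential cost $\rho\in\,]0,\infty]$. We prove the same limit for every Borel set whose cost does not exceed $\rho$. This gives a full LDP for local polynomial estimators, and for all scale invariant functions of the semi-recursive sums. For the Nadaraya-Watson estimator we close the gap left in \cite{MPT} in three cases, without Condition (C), and we show by an example that it cannot always be closed.

Section 2 contains the statements and Section 3 the proofs.

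\section{Assumptions and Main Results}

The following notation is used throughout.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm and $|A|$ the Lebesgue measure of $A$. Essential infima refer to Lebesgue measure, and equal $+\infty$ on null sets.
\item Let $\Lambda:\R^m\to\,]-\infty,\infty]$ be convex and lower semicontinuous, with $\Lambda(0)=0$. For $t>0$ we set
\begin{gather*}
D_t=\{\lambda:\ \Lambda(\lambda)<\infty,\ \Lambda(\lambda)-2\Lambda(\lambda/2)\leq t\},\\
I(u)=\sup_{\lambda\in\R^m}\{\la\lambda,u\ra-\Lambda(\lambda)\},\qquad
I_t(u)=\sup_{\lambda\in D_t}\{\la\lambda,u\ra-\Lambda(\lambda)\}.
\end{gather*}
\item A {\it statistic} is a Borel map $H$ from $\R^m$ to a separable metric space. We set
\[
J_H(s)=\sup_{U\ni s,\ U\ {\rm open}}\ \essinf_{H^{-1}(U)}I.
\]
We call $H$ {\it scale invariant} if $H(cu)=H(u)$ for all $c>0$.
\end{itemize}

\subsection{Large deviations principles for functions of empirical means}

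In this subsection $\xi,\xi_1,\xi_2,\ldots$ are independent and identically distributed in $\R^m$, and $\Lambda(\lambda)=\log\E e^{\la\lambda,\xi\ra}$. Thus $D_t$ indexes the exponential tilts whose Hellinger affinity with the law of $\xi$ is at least $e^{-t/2}$. With the convention $0\cdot\infty=0$, define
\[
\gamma=\sup\left\{\theta\in[0,1]:\ \E e^{\theta I_t(\xi)}<\infty\mbox{ for all }t>0\right\}.
\]
Some statements need the following condition on supporting hyperplanes.
\begin{description}
\item (S) For every $e\neq0$, the variable $\la e,\xi\ra$ has no atom at its essential supremum.
\end{description}
It holds if $\xi_1+\cdots+\xi_j$ has a density for some $j$. It also holds if the convex hull of the support of $\xi$ is $\R^m$.

\begin{theo}\label{t1}{\bf (The upper bound on all Borel sets)}\\
Let the distribution of $\xi$ be arbitrary.
\begin{description}
\item (i) For every Borel set $A$, $\ \limsup_n n^{-1}\log\PP[\bar\xi_n\in A]\leq-\gamma\inf_AI$.
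\item (ii) If $\gamma<\gamma'\leq1$, this bound with $\gamma'$ in place of $\gamma$ fails on some open set. Under (S), it also fails on some closed set.
\end{description}
Hence \eqref{chern} holds on all Borel sets if and only if $\gamma=1$. Under (S), $(\bar\xi_n)$ satisfies a LDP with speed $(n)$ if and only if $\gamma=1$.
\end{theo}

\begin{theo}\label{t2}{\bf (Sharp moment conditions)}\\
Assume (S), and let $\alpha>0$.
\begin{description}
\item (i) If $m\geq3$ and $\E\|\xi\|^\alpha<\infty$, then $\gamma\geq2\alpha/(2\alpha+m-2)$.
\item (ii) If $m=2$ and $\E[\log(1+\|\xi\|)]^\alpha<\infty$, then $\gamma\geq\alpha/(\alpha+1)$.
\item (iii) For every $\alpha$ and $m$, equality holds in (i), and in (ii), for some distribution with a density.
\end{description}
In every dimension, (S) and finite moments of all orders imply $\gamma=1$.
\end{theo}

In particular, the LDP for empirical means can fail in the plane, even for a distribution with a density.

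\begin{theo}\label{t3}{\bf (Contraction principle for Borel maps)}\\
Assume that $\xi_1+\cdots+\xi_j$ has a density for some $j$. The following are equivalent.
\begin{description}
\item (i) $\gamma=1$.
\item (ii) For every Borel set $A$, $\ \lim_n n^{-1}\log\PP[\bar\xi_n\in A]=-\essinf_AI$.
\item (iii) For every statistic $H$, $(H(\bar\xi_n))$ satisfies a LDP with speed $(n)$.
\end{description}
The rate function in (iii) is then $J_H$.
\end{theo}

\begin{cor}\label{c1}
Let a random vector have a density and finite moments of all orders. Then every Borel function of finitely many of its empirical moments satisfies a LDP with speed $(n)$.
\end{cor}

\paragraph{Comments}
\begin{description}
\item 1) Corollary \ref{c1} covers least squares and instrumental variables estimators, partial and canonical correlations, skewness, kurtosis and principal components. It also covers rules that select one of these by comparing such statistics with fixed thresholds.
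\item 2) By Theorems \ref{t1} and \ref{t2}, Corollary \ref{c1} is false under a moment of any fixed order, already for the mean in $\R^3$.
\item 3) The function $J_H$ need not be good. It vanishes at the values that heavy tails can produce at subexponential cost.
\end{description}

\subsection{Large deviations principles for kernel estimators}

Fix $x\in\R^d$, a kernel $K$, and integers $\ell\geq0$ and $k\geq1$. Let $\varphi(z,y)\in\R^m$ be the vector of all products $K(z)z^\beta y^{\beta'}$, where the monomials $z^\beta$ and $y^{\beta'}$ have degrees at most $\ell$ and $k$ respectively. Set
\[
T_n=\frac1n\sum_{i=1}^n\frac1{h_{n,i}^d}\,\varphi\left(\frac{x-X_i}{h_{n,i}},Y_i\right),\qquad\nu_n=nh_n^d.
\]
We consider two cases, in both of which $h_{n,i}=(i/n)^{-a}h_n$.
\begin{itemize}
\item {\it Nonrecursive case:} $a=0$ and $h_{n,i}=h_n$, where $h_n\to0$ and $\nu_n\to\infty$.
\item {\it Semi-recursive case:} $a\in\,]0,1/d[$ and $h_{n,i}=h_i=h_1i^{-a}$.
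\end{itemize}
Our assumptions are as follows.
\begin{description}
\item (A1) i) $\int K=1$, and $\kappa(z)=(1+\|z\|)^\ell|K(z)|$ is bounded and integrable.\\
ii) There is an open set $S$ on which $K$ is nonzero and continuously differentiable, and $K=0$ almost everywhere outside $S$.\\
iii) For every nonzero polynomial $P$ of degree at most $\ell$, $\nabla(KP)\neq0$ almost everywhere on $S$.
\item (A2) i) $g(x)=\int f(x,y)dy>0$, and $\int|f(x',y)-f(x,y)|dy\to0$ as $x'\to x$.\\
ii) For every $j\geq0$, $\sup_{x'}\int\|y\|^jf(x',y)dy<\infty$.\\
iii) For all $\theta\in\,]0,1[$ and $M>0$ there is $C$ such that
\[
\sup_{x'}\int e^{\theta P(y)}f(x',y)dy\leq C\int e^{P(y)}f(x,y)dy
\]
for every polynomial $P$ of degree at most $k$ with coefficients in $[-M,M]$.
\end{description}

\paragraph{Comments}
\begin{itemize}
\item (A1) holds for the Gaussian, Epanechnikov and biweight kernels, and for their usual sign-changing versions of higher order. It excludes the uniform kernel, for which one coordinate of $T_n$ lies in a lattice.
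\item (A2)iii) requires no integral to be finite. It says that the tails of $Y$ elsewhere are not essentially heavier than at $x$. Given i) and ii), it holds if $Y$ is bounded. For $k=1$, it holds under the exponential moment assumption of \cite{MPT}. However, (A1)ii)-iii) and the $L^1$ continuity in (A2)i) are not assumed in \cite{MPT}.
\item Let $Y=r(X)+\varepsilon$ with $\varepsilon$ independent of $X$. Suppose that $r$ and $g$ are bounded and continuous at $x$, and that $g(x)>0$. For $k=1$, (A2) holds whenever $\varepsilon$ has a density and moments of all orders. By H\"older's inequality, it holds for every $k$ if this density is proportional to $\exp(-\|y\|^\alpha)$, with any $\alpha>0$.
\end{itemize}

In this subsection $I$ and $J_H$ are built from the function $\Lambda$ given by
\begin{gather*}
\Psi(\lambda)=\int_{\R^d\times\R^q}\left(e^{\la\lambda,\varphi(z,y)\ra}-1\right)f(x,y)dzdy,\\
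\Lambda(\lambda)=\int_0^1\tau^{-ad}\Psi(\tau^{ad}\lambda)d\tau.
\end{gather*}
For $\ell=0$ and $k=1$, these are the functions $\Psi_x$ and $\tilde\Psi_{a,x}$ of \cite{MPT}, which may now be infinite. The cost of an empty window is
\[
\rho=\frac{g(x)|S|}{1-ad}\in\,]0,\infty].
\]

\begin{theo}\label{t4}{\bf (Kernel sums on arbitrary Borel sets)}\\
Under (A1) and (A2), for every Borel set $A\subset\R^m$,
\begin{align*}
\liminf_{n\to\infty}\nu_n^{-1}\log\PP[T_n\in A]&\geq-\essinf_AI,\\
\limsup_{n\to\infty}\nu_n^{-1}\log\PP[T_n\in A]&\leq-\min\left\{\essinf_AI,\ \rho\right\}.
\end{align*}
\end{theo}

When $|S|<\infty$, fix $n_0$ such that $|S|h_n^d\sup g\leq1/2$ for $n\geq n_0$. Let $E_H$ be the closure of the union of the supports of the variables $H(T_n)$, $n\geq n_0$.

\begin{theo}\label{t5}{\bf (Pointwise LDP for kernel statistics)}\\
Assume (A1) and (A2), and let $H$ be a statistic.
\begin{description}
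\item (i) If $|S|=\infty$, then $(H(T_n))$ satisfies a LDP with speed $(nh_n^d)$ and rate function $J_H$.
\item (ii) The same holds if $|S|<\infty$, $H$ is scale invariant, and $\essinf_{H^{-1}(U)}I<\infty$ for every nonempty open set $U$. In this case $J_H\leq\rho$.
\item (iii) Let $|S|<\infty$ and let $H$ be scale invariant. Assume either that $a>0$, or that every $f(x',y)dy$ is absolutely continuous with respect to $f(x,y)dy$. Then $(H(T_n))$ satisfies a LDP with speed $(nh_n^d)$, whose rate function equals $\min\{J_H,\rho\}$ on $E_H$ and $+\infty$ elsewhere.
\end{description}
\end{theo}

The Nadaraya-Watson estimator $r_n(x)$ (for $a=0$) and the semi-recursive estimator $\tilde r_n(x)$ (for $a>0$) correspond to $\ell=0$ and $k=1$. They are the ratio of the coordinates of $T_n$ associated with $K(z)y$ and with $K(z)$, and are set to $0$ when the denominator vanishes.

\begin{cor}\label{c2}
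Assume (A1) and (A2) with $\ell=0$ and $k=1$. Then $(\tilde r_n(x))$ satisfies a LDP with speed $(nh_n^d)$. So does $(r_n(x))$ in each of the following cases: $|S|=\infty$; $K$ takes both signs on $S$; every $f(x',y)dy$ is absolutely continuous with respect to $f(x,y)dy$.
\end{cor}

Now let $a=0$ and $z_i=(x-X_i)/h_n$. The local polynomial estimator of degree $p$ is $r_{n,p}(x)=\hat P(0)$, where the $\R^q$-valued polynomial $\hat P$ of degree at most $p$ solves
\[
\sum_{i=1}^nK(z_i)z_i^\beta\left[Y_i-\hat P(z_i)\right]=0
\]
for all monomials $z^\beta$ of degree at most $p$. It is set to $0$ if this system is singular. It is a scale invariant statistic $H(T_n)$, with $\ell=2p$ and $k=1$.

\begin{cor}\label{c3}
Let $p\geq1$, and assume (A1) and (A2) with $\ell=2p$ and $k=1$. Then $(r_{n,p}(x))$ satisfies a LDP with speed $(nh_n^d)$ and rate function $J_H$. Moreover $J_H\leq g(x)|S|$ on $\R^q$.
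\end{cor}

\paragraph{Comments}
\begin{description}
\item 1) Suppose that $H$ is continuous on an open set $\Omega$ with null complement. Then $J_H$ is the lower semicontinuous envelope of $s\mapsto\inf\{I(u):u\in\Omega,\ H(u)=s\}$; see Section 3.7. For $r_n$ and $\tilde r_n$, it is thus the envelope of the functions $J^*$ and $\tilde J_a^*$ of \cite{MPT}.
\item 2) If $|S|<\infty$, the rate function in Corollary \ref{c3} is never good, even for bounded responses. This is a large deviations counterpart of the variance problems described by Seifert and Gasser \cite{SG}.
\item 3) With $k\geq2$, Theorem \ref{t5} applies to kernel estimators of conditional covariances, correlations and principal components.
\item 4) By convexity, $\tau^{-ad}\Psi(\tau^{ad}\lambda)\leq\Psi(\lambda)$. Hence, for every $H$, both $J_H$ and $\rho$ are at least as large for $a>0$ as for $a=0$. The advantage of the semi-recursive estimator was observed in \cite{MPT} for moderate deviations.
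\end{description}

\paragraph{Example: a Nadaraya-Watson estimator with no LDP.}
Take $d=q=1$, $x=0$, $X$ uniform on $[-1,1]$, and the Epanechnikov kernel. Given $X$, let $Y$ be uniform on $[2,3]$ with probability $e^{-1/|X|}$, and uniform on $[0,1]$ otherwise. Let $h_n=n^{-1/3}$ for even $n$ and $h_n=n^{-2/3}$ for odd $n$. Then (A1), (A2) and the assumptions of Theorem 1 of \cite{MPT} hold.

For odd $n$, $\PP[r_n(0)>1]\leq\nu_ne^{-1/h_n}$, so a rate function at speed $(\nu_n)$ would be infinite on $]1,\infty[$. For even $n$, the window contains exactly one observation, whose response lies in $[2,3]$, with probability $e^{-(\rho+o(1))\nu_n}$. This contradicts the upper bound on $[2,3]$. Some restriction is therefore necessary for $r_n$ in Corollary \ref{c2}, although none is needed for $\tilde r_n$.

\section{Proofs}

The letter $C$ denotes constants which may change from line to line. In both settings of Section 2, $\Lambda$ is bounded below on bounded sets, and
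\[
\mathcal K_R=\{\lambda:\ \|\lambda\|\leq R,\ \Lambda(\lambda)\leq R\}
\]
is a compact convex set containing $0$. We begin with five lemmas that serve in both settings.

\begin{lem}\label{l1}
For every $t>0$, $\{I>t\}=\{I_t>t\}$.
\end{lem}

\begin{lem}\label{l2}
We have $D_t\subset\mathcal K_R$ for some $R$ in each of the following cases: in Section 2.1, under (S), for every $t$; in Section 2.2, under (A1) and (A2), for every $t<\rho$.
\end{lem}

\begin{lem}\label{l3}
Let $\phi$ be a continuously differentiable map from an open Euclidean set $O$ to $\R^m$. Assume that $\nabla\la\lambda,\phi\ra\neq0$ almost everywhere, for every $\lambda\neq0$. Let $w_1,\ldots,w_m$ be independent with densities on $O$, and let $c\in\,]0,\infty[^m$. Then $\sum_jc_j\phi(w_j)$ has a density. This density depends continuously, in $L^1$, on $c$ and on the densities of the $w_j$.
\end{lem}

\begin{lem}\label{l4}{\bf (From open sets to Borel sets)}\\
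Let $(T_n)$ be random vectors in $\R^m$, let $\nu_n\to\infty$, and let $I:\R^m\to[0,\infty]$ be convex. Assume that there are a cube $Q$ and constants $c,C>0$ such that, for every integer $L\geq2$,
\[
\nu_nT_n=U_n+V_n+Z_1+\cdots+Z_{j_n},
\]
where $j_n\leq\nu_n/L$ is nonrandom, $\liminf j_n/\nu_n>0$, and the following hold.
\begin{description}
\item a) $(U_n/\nu_n)$ satisfies the lower bound on open sets with speed $(\nu_n)$ and the function $I^L(u)=(1-1/L)\,I\big(u/(1-1/L)\big)$.
\item b) $V_n$ is measurable for a $\sigma$-field $\mathcal G_n$, and $U_n$ is independent of $(\mathcal G_n,Z_1,\ldots,Z_{j_n})$.
\item c) There are events $B_n\in\mathcal G_n$, with $\liminf\PP[B_n]>0$, on which $\|V_n\|\leq C\nu_n/L$ and, given $\mathcal G_n$, the $Z_j$ are independent with densities at least $c$ on $Q$.
\end{description}
Then $\liminf_n\nu_n^{-1}\log\PP[T_n\in A]\geq-\essinf_AI$ for every Borel set $A$.
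\end{lem}

\begin{lem}\label{l5}
Let $\Gamma$ be a $[0,\infty]$-valued function on the Borel sets of a separable metric space, with $\Gamma(\emptyset)=\infty$ and $\Gamma(\bigcup_jB_j)=\inf_j\Gamma(B_j)$ for countable unions. Set $J(s)=\sup\{\Gamma(U):U\ni s,\ U\mbox{ open}\}$. Then $J$ is lower semicontinuous, $\Gamma(U)\leq\inf_UJ$ for $U$ open, and $\Gamma(B)\geq\inf_BJ$ for $B$ Borel.
\end{lem}

These lemmas are proved in Section 3.1. Theorems \ref{t1} to \ref{t5} are proved in Sections 3.2 to 3.6, and the corollaries in Section 3.7.

\subsection{Proof of Lemmas \ref{l1} to \ref{l5}}

\subsubsection{Proof of Lemma \ref{l1}}
Clearly $I_t\leq I$. Suppose that $\la\lambda,u\ra-\Lambda(\lambda)>t$. The function $\theta\mapsto\Lambda(\theta\lambda)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Thus $[t+\Lambda(\theta\lambda)]/\theta$ tends to infinity at $0$, and attains its minimum over $]0,1]$ at some $\theta_0$. Put $\lambda_0=\theta_0\lambda$.

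Comparison with $\theta=1$ gives $t+\Lambda(\lambda_0)<\la\lambda_0,u\ra$. Comparison with $\theta=\theta_0/2$ gives $t+\Lambda(\lambda_0)\leq2t+2\Lambda(\lambda_0/2)$, that is, $\lambda_0\in D_t$. Hence $I_t(u)>t$. $\blacksquare$

\subsubsection{Proof of Lemma \ref{l2}}
Consider first empirical means, and write $q_\lambda(u)=e^{\la\lambda,u\ra-\Lambda(\lambda)}$. For $\lambda\in D_t$ we have $\E q_\lambda(\xi)=1$ and $\E\sqrt{q_\lambda(\xi)}\geq e^{-t/2}$. By the Paley-Zygmund inequality,
\begin{equation}\label{pz}
\PP[q_\lambda(\xi)\geq c_t]\geq c_t,\qquad c_t=e^{-t}/4.
\end{equation}
This inequality does not use (S). Choose $M$ with $\PP[\|\xi\|>M]\leq c_t/4$. Since $\PP[q_\lambda(\xi)>2/c_t]\leq c_t/2$, we obtain
\begin{equation}\label{slab}
\PP\left[\|\xi\|\leq M,\ |\la\lambda,\xi\ra-\Lambda(\lambda)|\leq\log(2/c_t)\right]\geq c_t/4.
\end{equation}
In particular $|\Lambda(\lambda)|\leq M\|\lambda\|+\log(2/c_t)$, so it is enough to show that $D_t$ is bounded.

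If it is not, take $\lambda_j\in D_t$ with $\|\lambda_j\|\to\infty$, $\lambda_j/\|\lambda_j\|\to e$ and $\Lambda(\lambda_j)/\|\lambda_j\|\to v\in\R$. With probability at least $c_t/4$, the event in \eqref{slab} occurs for infinitely many $j$, and then $\la e,\xi\ra=v$. On the event $\la e,\xi\ra>v$ we have $q_{\lambda_j}(\xi)\to\infty$, so this event is null by Fatou's lemma. This contradicts (S).

Consider now kernel sums. Let $\mu$ be the measure $\tau^{-ad}f(x,y)d\tau dzdy$ on $]0,1]\times S\times\R^q$, whose total mass is $\rho$. With $v_\lambda=\tau^{ad}\la\lambda,\varphi(z,y)\ra$,
\[
\Lambda(\lambda)=\int(e^{v_\lambda}-1)d\mu,\qquad
\Lambda(\lambda)-2\Lambda(\lambda/2)=\int(e^{v_\lambda/2}-1)^2d\mu.
\]
A nonzero polynomial vanishes on a null set, so $v_e\neq0$ $\mu$-almost everywhere for $e\neq0$. Suppose that $\lambda_j\in D_t$, $\|\lambda_j\|\to\infty$ and $\lambda_j/\|\lambda_j\|\to e$. Then the last integrand tends to $1$ or to $\infty$ almost everywhere, and Fatou's lemma gives $t\geq\rho$. Thus $D_t$ is bounded for $t<\rho$. Finally, $e^v-1\leq C|v|+C(e^{v/2}-1)^2$ yields $\Lambda(\lambda)\leq C\|\lambda\|+Ct$ on $D_t$. $\blacksquare$

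\subsubsection{Proof of Lemma \ref{l3}}
By assumption, a given proper subspace of $\R^m$ contains the range of the differential $D\phi(w)$ only for $w$ in a null set. By induction and Fubini's theorem, the ranges of $D\phi(w_1),\ldots,D\phi(w_m)$ span $\R^m$ almost everywhere. So the map $\Phi_c=\sum_jc_j\phi(w_j)$ has rank $m$ on an open subset of $O^m$ which has full measure and does not depend on $c$.

Fix $c_0$ and a point of this subset. Appending suitable coordinates to $\Phi_c$ gives a diffeomorphism on a neighbourhood of this point, for all $c$ close to $c_0$. Take a continuous function with compact support in this neighbourhood. By the change of variables formula, its image under $\Phi_c$ has a density, which is continuous in $L^1$ at $c_0$. Finite sums of such functions are dense in $L^1(O^m)$, and taking images does not increase the total variation norm. The lemma follows. $\blacksquare$

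\subsubsection{Proof of Lemma \ref{l4}}
We use a small fraction of the summands for smoothing, as is usual in local limit theorems. Write $Q=u_0+[-2\delta,2\delta]^m$, $Q'=[-\delta,\delta]^m$ and $j=j_n$. If $\|v-ju_0\|\leq j\delta$, then $v/j+Q'\subset Q$, and so
\[
\one_Q^{*j}(v)\geq\one_{Q'}^{*j}(0)\geq(2\delta)^{mj}(2j\delta)^{-m}.
\]
Indeed, $\one_{Q'}^{*j}$ is even and log-concave, hence maximal at $0$, and it has integral $(2\delta)^{mj}$ and support $jQ'$. Therefore, on $B_n$ and for $n$ large, the conditional density of $\nu_n^{-1}\sum_iZ_i$ is at least $e^{-C'\nu_n/L}$ on the ball of centre $ju_0/\nu_n$ and radius $2\delta_L$. Here $\delta_L>0$ does not depend on $n$, and $C'$ depends on neither $n$ nor $L$.

Let $t>\essinf_AI$. The convex set $\{I<t\}$ meets $A$ in positive measure and has a null boundary. Its interior thus contains a point $u$ all of whose neighbourhoods meet $A$ in positive measure. Choose $\eta>0$ with $B(u,3\eta)\subset\{I<t\}$. For $L$ large, $I^L<t$ on $B(u,2\eta)$, and $W_n=(V_n+ju_0)/\nu_n$ satisfies $\|W_n\|\leq\eta$ on $B_n$. By a) and a finite covering,
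\[
\inf_{\|v-u\|\leq\eta}\PP\left[\|U_n/\nu_n-v\|<\delta_L\right]\geq e^{-t\nu_n}\quad\mbox{for $n$ large}.
\]
If $B_n$ occurs and $\|U_n/\nu_n-(u-W_n)\|<\delta_L$, the density of $T_n$ given $(\mathcal G_n,U_n)$ is at least $e^{-C'\nu_n/L}$ on $B(u,\delta_L)$. Using b), we get
\[
\PP[T_n\in A]\geq\PP[B_n]\,e^{-t\nu_n}\,e^{-C'\nu_n/L}\,|A\cap B(u,\delta_L)|.
\]
Let $n\to\infty$, then $L\to\infty$, and finally $t\downarrow\essinf_AI$. $\blacksquare$

\subsubsection{Proof of Lemma \ref{l5}}
The first two assertions follow from the definition of $J$. If $t<\inf_BJ$, every point of $B$ has an open neighbourhood $U$ with $\Gamma(U)>t$. Countably many of these cover $B$. Since $\Gamma$ is nonincreasing, $\Gamma(B)\geq t$. $\blacksquare$

\subsection{Proof of Theorem \ref{t1}}

(i) We dominate the likelihood ratios by finitely many functions, an idea which goes back to Wald \cite{Wald} and Bahadur \cite{Bah}. The set $D_t$ may be unbounded, and we replace their compactness arguments by the following result of Adams and Nobel \cite{AN}: a countable Vapnik-Chervonenkis class has finite bracketing numbers under every probability measure. In particular, for every $\delta>0$ there is a finite family of measurable sets such that each member of the class is contained in one of them, with a difference of probability at most $\delta$.

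We may assume $\gamma>0$. Fix $\theta\in\,]0,\gamma[$, $t>0$ and $\epsilon>0$. By Lemma \ref{l1} and the Lindel\"of property, there is a countable set $D'\subset D_t$ such that
\[
\{I>t\}=\bigcup_{\lambda\in D'}\{u:\ \la\lambda,u\ra-\Lambda(\lambda)>t\}.
\]
The function $G=e^{\theta I_t}$ dominates $q_\lambda^\theta$ for all $\lambda\in D'$, and $\E G(\xi)<\infty$. Choose an integer multiple $M$ of $\epsilon$ with $\E[G(\xi)\one_{G(\xi)>M}]\leq\epsilon$. For $\lambda\in D'$,
\[
q_\lambda^\theta\leq G\one_{G>M}+\epsilon+\epsilon\sum_{j=1}^{M/\epsilon}\one_{\{q_\lambda^\theta>j\epsilon\}},
\]
and the last term has expectation at most $\E q_\lambda^\theta(\xi)\leq1$.

The sets $\{q_\lambda^\theta>j\epsilon\}$ are half-spaces, $\emptyset$ or $\R^m$, so they form a countable Vapnik-Chervonenkis class. Replace each of them by a larger set from the finite family given by $\delta=\epsilon/M$. We obtain finitely many functions $\psi$, with $\E\psi(\xi)\leq1+3\epsilon$, such that each $q_\lambda^\theta$ is bounded by one of them.

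If $I(\bar\xi_n)>t$, then $\prod_{i\leq n}\psi(\xi_i)>e^{\theta tn}$ for one of these functions. By Markov's inequality,
\[
\PP[I(\bar\xi_n)>t]\leq C(1+3\epsilon)^ne^{-\theta tn}.
\]
If $t<\inf_AI$, this bounds $\PP[\bar\xi_n\in A]$. Let $\epsilon\downarrow0$, $\theta\uparrow\gamma$ and $t\uparrow\inf_AI$.

\medskip
(ii) Take $\gamma<\theta<\theta'<\gamma'$, and $t$ such that $\E e^{\theta I_t(\xi)}=\infty$. For each $v>0$,
\[
\PP[I_t(\xi)>nv]\geq e^{-\theta'nv}\quad\mbox{for infinitely many }n,
\]
since otherwise this expectation would be finite. Condition on a value of $\xi_1$ with $I_t(\xi_1)>nv$, and choose $\lambda\in D_t$ with $q_\lambda(\xi_1)>e^{nv}$. By \eqref{pz}, with probability at least $c_t^n$ we have $q_\lambda(\xi_i)\geq c_t$ for $2\leq i\leq n$. In that case $\bar\xi_n$ belongs to the open set $A=\{I_t>v+\log c_t\}$. Consequently
\[
\limsup_nn^{-1}\log\PP[\bar\xi_n\in A]\geq-\theta'v+\log c_t,\qquad\inf_AI\geq v+\log c_t.
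\]
For $v$ large, the bound with $\gamma'$ fails on $A$. Under (S), $D_t$ is bounded by Lemma \ref{l2}, so $I_t$ is finite and Lipschitz. The bound then also fails on the closed set $\{I_t\geq v+\log c_t\}$.

Finally, $(\bar\xi_n)$ always satisfies the weak LDP with rate function $I$ (\cite{BZ}; see also \cite[Section 6.1]{DZ}), and the rate function of a weak LDP on $\R^m$ is unique. The last assertions thus follow from (i) and (ii). $\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

\subsubsection{Lower bounds on $\gamma$}
Fix $t$, take $R$ from Lemma \ref{l2}, and set $N(u)=\max_{\lambda\in\mathcal K_R}\la\lambda,u\ra\geq0$. Since $I_t\leq N+C$, it suffices to bound the tail of $N(\xi)$. If $m=1$, then $\mathcal K_R$ is an interval, so $\E e^{N(\xi)}\leq2e^R$ and $\gamma=1$.

Let $m\geq2$. We use the theorem of Bronshtein and Ivanov \cite{BI}: for $\delta\in\,]0,1[$, a compact convex subset of the unit ball of $\R^j$ is within Hausdorff distance $\delta$ of the convex hull of at most $C_j\delta^{-(j-1)/2}$ of its points. We apply it to slices of $\mathcal K_R$, which saves one dimension.

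Fix $\epsilon\in\,]0,1[$ and let $M\geq2$. Consider the slices
\[
\mathcal K_R\cap\{\|\lambda\|_\infty=R(1-\epsilon)^i\},
\]
for the integers $i\geq0$ such that $R(1-\epsilon)^{i-1}\geq1/M$. There are $O(\log M)$ of them, and each is a union of $2m$ convex sets of dimension at most $m-1$. Approximate each of these sets within $1/M$, and add the point $0$. This gives a set $\mathcal N\subset\mathcal K_R$ with at most $CM^{(m-2)/2}\log M$ points.

If $\lambda\in\mathcal K_R$ and $\|\lambda\|_\infty\geq1/M$, then $c\lambda$ lies in a slice for some $c\in[1-\epsilon,1]$. If $\|\lambda\|_\infty<1/M$ and $\|u\|\leq M$, then $\la\lambda,u\ra\leq\sqrt m$. Hence
\[
(1-\epsilon)N(u)\leq\max_{\lambda\in\mathcal N}\la\lambda,u\ra+\sqrt m\qquad\mbox{for }\|u\|\leq M.
\]
As $\E e^{\la\lambda,\xi\ra}\leq e^R$ on $\mathcal N$, it follows that
\[
\PP[N(\xi)>v]\leq\PP[\|\xi\|>M]+CM^{(m-2)/2}(\log M)\,e^{-(1-\epsilon)v}.
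\]
Take $\log M=2v/(2\alpha+m-2)$ in case (i), and $\log M=e^{v/(\alpha+1)}$ in case (ii). If $\gamma_0$ denotes the announced lower bound, the right-hand side is $O(ve^{-(\gamma_0-\epsilon)v})$ as $v\to\infty$. Since $\epsilon$ is arbitrary, $\gamma\geq\gamma_0$. Letting $\alpha\to\infty$ gives the last assertion of the theorem.

\subsubsection{Sharpness}
Let $T-1$ be a standard exponential variable, and put $\sigma=e^{T/\alpha}T^{-2/\alpha}$, so that $\E\sigma^\alpha<\infty$. In each case we construct $\xi$ and a bounded family $(\lambda_w)$ such that
\begin{equation}\label{sharp}
\sup_w\la\lambda_w,\xi\ra=T,\qquad\sup_w\Lambda(c\lambda_w)<\infty\quad\mbox{for }0<c<1/\gamma_0.
\end{equation}
Since $\Lambda$ is bounded below on bounded sets, the vectors $c\lambda_w$ then lie in a common $D_t$, and $I_t(\xi)\geq cT-C$. This forces $\gamma\leq1/c$, hence $\gamma\leq\gamma_0$.

For $m\geq3$, let $U$ be uniform on the unit sphere of $\R^{m-1}$ and $V$ uniform on $[1,2]$, with $T,U,V$ independent. Set
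\[
\xi=(\sigma VU,\ \sigma V-T),\qquad\lambda_w=(w,-1)\quad\mbox{for }\|w\|=1.
\]
The vector $\xi$ has a density and a moment of order $\alpha$. We have $\la\lambda_w,\xi\ra=T-\sigma V(1-\la w,U\ra)$. Integration over the sphere, which has dimension $m-2$, gives
\[
\E\left[e^{c\la\lambda_w,\xi\ra}\,\big|\,T\right]\leq Ce^{cT}\sigma^{-(m-2)/2}.
\]
This is integrable for $c<1+(m-2)/(2\alpha)=1/\gamma_0$, which proves \eqref{sharp}.

For $m=2$, let $\log V$ be uniform on $[0,\sigma]$ given $T$. Set
\[
\xi=(TV,\ TV^2),\qquad\lambda_w=(2/w,\ -1/w^2)\quad\mbox{for }w\geq1.
\]
The vector $\xi$ has a density and a logarithmic moment of order $\alpha$. We have $\la\lambda_w,\xi\ra=T[1-(1-V/w)^2]$. This is at most $T$, with equality for $w=V$, and it is at most $\epsilon T$ unless $\epsilon/2\leq V/w\leq2$. Therefore
\[
\E\left[e^{c\la\lambda_w,\xi\ra}\,\big|\,T\right]\leq e^{c\epsilon T}+e^{cT}\sigma^{-1}\log(4/\epsilon).
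\]
For $\epsilon$ small this is integrable when $c<1+1/\alpha=1/\gamma_0$, which proves \eqref{sharp}. $\blacksquare$

\subsection{Proof of Theorem \ref{t3}}

Assume (i). For $n\geq j$, the mean $\bar\xi_n$ has a density, so we may remove from $A$ the null set on which $I<\essinf_AI$. Theorem \ref{t1} then gives the upper bound in (ii).

Let $\chi$ be the density of $\xi_1+\cdots+\xi_j$, and let $\bar\chi=\min\{\chi,1\}$. The function $\bar\chi*\bar\chi$ is continuous and not identically zero. So the density of a sum of $2j$ observations is at least some $c>0$ on a cube $Q$. Apply Lemma \ref{l4} with $\nu_n=n$, $V_n=0$, and $\mathcal G_n$ trivial. The $Z_i$ are the sums over $\lfloor n/(2jL)\rfloor$ disjoint blocks of length $2j$, and $U_n$ is the sum of the other observations. Condition a) is the lower bound of the weak LDP. This proves (ii).

If (ii) holds, Lemma \ref{l5} with $\Gamma(B)=\essinf_{H^{-1}(B)}I$ gives (iii), with rate function $J_H$. If (iii) holds, take for $H$ the identity. Since (S) is satisfied, Theorem \ref{t1} gives (i). $\blacksquare$

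\subsection{Proof of Theorem \ref{t4}}

Put $b=ad$, $\tau_i=i/n$, $z_i=(x-X_i)/h_{n,i}$ and $w_i=(z_i,Y_i)$. Then
\[
\nu_nT_n=\sum_{i=1}^n\zeta_i,\qquad\zeta_i=\tau_i^b\varphi(w_i).
\]
The vector $w_i$ has density $h_{n,i}^df(x-h_{n,i}z,y)$, and $h_{n,i}^d=\tau_i^{-b}\nu_n/n$. We have $\|\varphi(z,y)\|\leq C\kappa(z)(1+\|y\|)^k$, so (A1)i) and (A2)ii) give
\begin{equation}\label{mom}
\E\|\zeta_i\|^j\leq C_j\nu_n/n\qquad\mbox{for every integer }j\geq1.
\end{equation}
For $j\geq0$, set
\[
\omega_j(h)=\int\kappa(z)(1+\|y\|)^j\,|f(x-hz,y)-f(x,y)|\,dzdy.
\]
The function $\omega_j$ is bounded and tends to $0$ with $h$. This follows from (A2)i)-ii), the Cauchy-Schwarz inequality in $y$, and dominated convergence in $z$.

Lemma \ref{l3} applies to $\varphi$ on $S\times\R^q$. Indeed, $\la\lambda,\varphi\ra=K(z)P(z,y)$ for a polynomial $P$, which is nonzero if $\lambda\neq0$. If $P$ depends on $y$, the gradient in $y$ is almost everywhere nonzero. If it does not, we use (A1)iii).

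We take the next two lemmas for granted until Sections 3.5.3 and 3.5.4.

\begin{lem}\label{l6}
For $R>0$ and $\theta\in\,]0,1[$, uniformly in $\lambda\in\mathcal K_R$,
\[
\nu_n^{-1}\log\E e^{\theta\nu_n\la\lambda,T_n\ra}\leq\theta\Lambda(\lambda)+o(1).
\]
\end{lem}

\begin{lem}\label{l7}
The sum $U_n$ of the $\zeta_i$ whose index is not a multiple of $L$ satisfies condition a) of Lemma \ref{l4}.
\end{lem}

\subsubsection{The upper bound}
We first show that
\begin{equation}\label{hoef}
\limsup_n\nu_n^{-1}\log\PP[I(T_n)>t]\leq-t\qquad\mbox{for }0<t<\rho.
\end{equation}
Fix $\epsilon>0$ and $\theta\in\,]0,1[$. Expanding $(\sum_i\|\zeta_i\|)^j$ and using \eqref{mom}, we get $\sup_n\E\|T_n\|^j<\infty$ for every $j$. Hence
\begin{equation}\label{far}
\nu_n^{-1}\log\PP\left[\|T_n\|>e^{\epsilon\nu_n}\right]\to-\infty.
\end{equation}
We now use the method of mixtures (Robbins \cite{Rob}). Take $R$ from Lemma \ref{l2}, and let $\pi$ be the uniform probability on $\mathcal K_R$, relative to its affine hull. Set
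\[
F(\lambda)=\la\lambda,T_n\ra-\Lambda(\lambda),\qquad M_n=\int e^{\theta\nu_nF(\lambda)}\pi(d\lambda).
\]
By Lemma \ref{l6}, $\E M_n\leq e^{o(\nu_n)}$.

Suppose that $I(T_n)>t$ and $\|T_n\|\leq e^{\epsilon\nu_n}$. By Lemma \ref{l1}, $F(\lambda_0)>t$ for some $\lambda_0\in\mathcal K_R$. Moreover $F$ is concave, and $F\geq-2Re^{\epsilon\nu_n}$ on $\mathcal K_R$. Put $\delta=e^{-2\epsilon\nu_n}$. For $n$ large, we have $F\geq t-\epsilon$ on the set $(1-\delta)\lambda_0+\delta\mathcal K_R$, whose $\pi$-measure is at least $\delta^m$. Thus
\[
M_n\geq\exp\{\nu_n[\theta(t-\epsilon)-2m\epsilon]\}.
\]
Markov's inequality and \eqref{far} give \eqref{hoef}, on letting $\epsilon\downarrow0$ and $\theta\uparrow1$.

Let $N_n$ be the number of indices $i$ with $z_i\in S$, and let
\[
p_{n,i}=\PP[z_i\in S]=h_{n,i}^d\int_Sg(x-h_{n,i}z)dz.
\]
The density $g$ is bounded and continuous at $x$, and $\sum_ih_{n,i}^d\sim\nu_n/(1-b)$. Therefore
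\begin{equation}\label{count}
\nu_n^{-1}\sum_{i=1}^np_{n,i}\to\rho.
\end{equation}
When $|S|=\infty$, this is seen by using subsets of $S$ of finite measure. For every $v>0$,
\[
\PP[N_n<m]\leq\exp\Big\{vm-(1-e^{-v})\sum_ip_{n,i}\Big\}.
\]
Hence $\limsup\nu_n^{-1}\log\PP[N_n<m]\leq-\rho$.

Let $0<t<\min\{\essinf_AI,\rho\}$, so that $A\cap\{I\leq t\}$ is a null set. Condition on the set $\{i:z_i\in S\}$. If it has at least $m$ elements, $T_n$ has a conditional density by Lemma \ref{l3}. It follows that
\[
\PP[T_n\in A]\leq\PP[I(T_n)>t]+\PP[N_n<m],
\]
and the upper bound is proved.

\subsubsection{The lower bound}
We check the assumptions of Lemma \ref{l4}, with $U_n$ as in Lemma \ref{l7}. Choose a bounded open set $O\subset S\times\R^q$ with $\int_Of(x,y)dzdy>0$. By (A2)i), the density of $w_i$ given $w_i\in O$ converges in $L^1$ to the normalized restriction of $f(x,y)$ to $O$, uniformly over $i>n/2$. Let $\chi$ be the density of $\sum_{j\leq m}\varphi(w'_j)$, for independent $w'_j$ with this limit law. With $\bar\chi=\min\{\chi,1\}$, choose $c>0$ and a cube $Q$ on which $\bar\chi*\bar\chi\geq3c$.

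By Lemma \ref{l3}, there is $\eta\in\,]0,1/2[$ with the following property for $n$ large. For any $m$ indices in $](1-\eta)n,n]$, conditionally on their $w_i$ being in $O$, the density of the sum of their $\zeta_i$ is within $c$ of $\chi$ in $L^1$. If $\chi_1$ and $\chi_2$ are two such densities, then
\[
\chi_1*\chi_2\geq\bar\chi_1*\bar\chi_2\geq\bar\chi*\bar\chi-2c\geq c\quad\mbox{on }Q.
\]

Let $\mathcal I$ be the set of multiples $i$ of $L$ in $](1-\eta)n,n]$ such that $w_i\in O$. Its cardinality is a sum of independent Bernoulli variables. For $n$ large its mean is at least $c_1\nu_n/L$, where $c_1\in\,]0,1]$ does not depend on $L$. Put $j_n=\lfloor c_1\nu_n/(4mL)\rfloor$. With probability tending to one, $\mathcal I$ has at least $2mj_n$ elements.

In that case, split its first $2mj_n$ elements into blocks of size $2m$, and let the $Z_j$ be the sums of the $\zeta_i$ over these blocks. Otherwise set $Z_j=0$. Let $V_n$ be the sum of the $\zeta_i$ over the multiples of $L$ which are in no block. Let $\mathcal G_n$ be generated by $\mathcal I$ and by the observations entering $V_n$. Then b) holds.

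By \eqref{mom}, $\E\|V_n\|\leq C_1\nu_n/L$. So c) holds with
\[
B_n=\{\#\mathcal I\geq2mj_n,\ \|V_n\|\leq2C_1\nu_n/L\}.
\]
Lemma \ref{l4} gives the lower bound. $\blacksquare$

\subsubsection{Proof of Lemma \ref{l6}}
All the bounds below are uniform in $\lambda\in\mathcal K_R$. Write $v=\la\lambda,\varphi(z,y)\ra$. Since $\log u\leq u-1$, the quantity to be bounded is at most
\begin{equation}\label{riem}
\frac1n\sum_{i=1}^n\tau_i^{-b}\int\left(e^{\theta\tau_i^bv}-1\right)f(x-h_{n,i}z,y)dzdy.
\end{equation}
Fix $\theta<\theta_1<\theta_2<1$. The function $c\mapsto\Psi(c\lambda)/c$ is nondecreasing and bounded below. Its integral along $c=\tau^b$, $\tau\in\,]0,1]$, is $\Lambda(\lambda)\leq R$. It is therefore bounded on $]0,\theta_2]$.

If $f(x-h_{n,i}z,y)$ is replaced by $f(x,y)$, then \eqref{riem} becomes a Riemann sum of a bounded monotone function. This sum equals $\Lambda(\theta\lambda)+O(1/n)$, and $\Lambda(\theta\lambda)\leq\theta\Lambda(\lambda)$.

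It remains to bound the replacement error. We have
\[
\tau^{-b}\left|e^{\theta\tau^bv}-1\right|\leq C\kappa(z)(1+\|y\|)^k\max\{1,e^{\theta v}\}.
\]
Let $\sigma=1-\theta/\theta_1$. By H\"older's inequality, the error in the $i$-th term is at most
\[
C\,\omega_{k/\sigma}(h_{n,i})^\sigma\left(\int\kappa(z)\,(1+e^{\theta_1v})\,[f(x-h_{n,i}z,y)+f(x,y)]\,dzdy\right)^{1-\sigma}.
\]
For fixed $z$, $\theta_2v$ is a polynomial in $y$ whose coefficients are bounded independently of $z$. By (A2)ii)-iii), the last integral is at most
\[
C+C\int\kappa(z)e^{\theta_2v}f(x,y)dzdy\leq C+C\left[\Psi(\theta_2\lambda)+\int|v|f(x,y)dzdy\right],
\]
which is bounded. Finally $n^{-1}\sum_i\omega_{k/\sigma}(h_{n,i})^\sigma\to0$. $\blacksquare$

\subsubsection{Proof of Lemma \ref{l7}}
Sums now run over the indices which are not multiples of $L$. Take $M$ so large that $\PP[\|\varphi(w_i)\|>M]\leq1/2$ for all $n$ and $i$. Let $E_M$ be the event that $\|\varphi(w_i)\|\leq M$ for all these indices. For fixed $\lambda$,
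\[
\log\E\left[e^{\la\lambda,U_n\ra}\one_{E_M}\right]=\sum_i\log(1+\epsilon_i),
\]
where
\[
\epsilon_i=h_{n,i}^d\int\left(e^{\tau_i^b\la\lambda,\varphi\ra}\one_{\|\varphi\|\leq M}-1\right)f(x-h_{n,i}z,y)dzdy.
\]
The expression in parentheses is bounded by $C\|\varphi\|$ in absolute value, so $|\epsilon_i|\leq Ch_{n,i}^d$ and $\sum_i\epsilon_i^2=o(\nu_n)$. Also $1+\epsilon_i\geq e^{-M\|\lambda\|}/2$ and $\sum_ih_{n,i}^d\omega_k(h_{n,i})=o(\nu_n)$. It follows that $\nu_n^{-1}\sum_i\log(1+\epsilon_i)$ converges to
\[
\Lambda_M(\lambda)=\Big(1-\frac1L\Big)\int_0^1\tau^{-b}\int\left(e^{\tau^b\la\lambda,\varphi\ra}\one_{\|\varphi\|\leq M}-1\right)f(x,y)dzdy\,d\tau.
\]
This function is finite and differentiable on $\R^m$. Apply the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ} to the law of $U_n/\nu_n$ given $E_M$, and multiply by $\PP[E_M]$. We obtain the lower bound on open sets with the Fenchel-Legendre transform $\Lambda_M^*$.

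As $M\to\infty$, $\Lambda_M$ increases to $(1-1/L)\Lambda$, whose transform is $I^L$. Let $I^L(u)<\infty$ and $\delta>0$. By the minimax theorem,
\[
\inf_{\|v-u\|\leq\delta}\Lambda_M^*(v)=\sup_\lambda F_M(\lambda),\qquad F_M(\lambda)=\la\lambda,u\ra-\delta\|\lambda\|-\Lambda_M(\lambda).
\]
The functions $F_M$ are continuous and concave, and $F_M(0)\geq0$. They decrease to a function $F$ satisfying $F(\lambda)\leq I^L(u)-\delta\|\lambda\|$. On every compact set, their maxima decrease to the maximum of $F$.

Thus, for $M$ large, $F_M<0$ on the sphere of radius $(I^L(u)+1)/\delta$. By concavity, the supremum of $F_M$ is then attained inside this sphere. Hence $\lim_M\sup F_M\leq I^L(u)$, and the lemma follows. $\blacksquare$

\subsection{Proof of Theorem \ref{t5}}

(i) Here $\rho=\infty$, and the result follows from Theorem \ref{t4} and Lemma \ref{l5}.

\medskip
(ii) We have $\Lambda\geq-\rho$, so $I(0)\leq\rho$. Let $U$ be open and nonempty. The set $A=H^{-1}(U)$ is a cone, and $A'=A\cap\{I\leq M\}$ has positive measure for some $M$. For $c\in\,]0,1[$ we have $cA'\subset A$, and $I\leq cM+(1-c)\rho$ on $cA'$ by convexity. Hence $\essinf_AI\leq\rho$, and so $J_H\leq\rho$. By Lemma \ref{l5}, Theorem \ref{t4} gives the lower bound with $J_H$ and the upper bound with $\min\{J_H,\rho\}=J_H$.

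\medskip
(iii) Call a Borel set $B$ {\it charged} if $\PP[H(T_{n_1})\in B]>0$ for some $n_1\geq n_0$. We claim that in this case
\begin{equation}\label{plateau}
\liminf_n\nu_n^{-1}\log\PP[H(T_n)\in B]\geq-\rho.
\end{equation}

Suppose first that $a>0$. Then $z_i$ and $p_i=p_{n,i}$ do not depend on $n$. If $z_i\notin S$ for all $n_1<i\leq n$, then almost surely $T_n=(n_1/n)T_{n_1}$. Therefore
\[
\PP[H(T_n)\in B]\geq\PP[H(T_{n_1})\in B]\prod_{n_1<i\leq n}(1-p_i).
\]
Here $p_i\leq1/2$ and $p_i\to0$, so \eqref{count} gives \eqref{plateau}.

Suppose now that $a=0$. Condition on the number of observations in the window at time $n_1$, and use the absolute continuity assumption. We find $j\geq0$ such that the set
\[
\Big\{(w_1,\ldots,w_j)\in(S\times\R^q)^j:\ H\Big(\sum_{i\leq j}\varphi(w_i)\Big)\in B\Big\}
\]
has measure $2c>0$ under the $j$-th power of $f(x,y)dzdy$. Since $|S|<\infty$, the function $f(x-h_nz,y)$ converges to $f(x,y)$ in $L^1(S\times\R^q)$. By scale invariance, for $n$ large,
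\[
\PP[H(T_n)\in B]\geq c\binom njh_n^{dj}(1-p_{n,1})^{n-j}=e^{-(\rho+o(1))\nu_n}.
\]
This proves \eqref{plateau} again.

Set $\Gamma(B)=\min\{\essinf_{H^{-1}(B)}I,\rho\}$ if $B$ is charged, and $\Gamma(B)=\infty$ otherwise. By Theorem \ref{t4} and \eqref{plateau}, $\nu_n^{-1}\log\PP[H(T_n)\in B]\to-\Gamma(B)$ for every Borel set $B$.

A countable union is charged if and only if one of its members is. Moreover, the essential infimum is infinite for an uncharged set, by the lower bound of Theorem \ref{t4}. So $\Gamma$ satisfies the assumptions of Lemma \ref{l5}. Finally, $E_H$ is the set of points all of whose neighbourhoods are charged, and the rate function is the announced one. $\blacksquare$

\subsection{Proof of Corollaries \ref{c1}, \ref{c2} and \ref{c3}}

For Corollary \ref{c1}, let $\xi$ be the vector of the distinct nonconstant monomials involved. A nonconstant polynomial has a nonzero gradient almost everywhere. By Lemma \ref{l3}, $\xi_1+\cdots+\xi_m$ has a density. All moments of $\xi$ are finite, so $\gamma=1$ by Theorem \ref{t2}, and Theorem \ref{t3} applies.

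We turn to kernel sums. Theorem \ref{t4} with $A=\R^m$ shows that the convex set $\{I<\infty\}$ has positive measure. Hence $I$ is bounded on some ball $B$. If $I(u)<\infty$, then $I\leq I(u)+C\delta$ on $(1-\delta)u+\delta B$ for $\delta\in\,]0,1[$. It follows that
\begin{equation}\label{open}
\essinf_OI=\inf_OI\qquad\mbox{for every open set }O.
\end{equation}
This proves Comment 1 after Corollary \ref{c3}.

By parts (i) and (iii) of Theorem \ref{t5}, two cases remain, both with $a=0$ and $|S|<\infty$. They are $r_n$ when $K$ changes sign, and $r_{n,p}$. We check the assumption of part (ii).

The measure $d\mu=f(x,y)dzdy$ on $S\times\R^q$ is finite. For a bounded function $\psi\geq0$, Young's inequality gives
\[
I\Big(\int\varphi\,\psi\,d\mu\Big)\leq\int(\psi\log\psi-\psi+1)d\mu<\infty.
\]
Let $\mathcal C$ be the set of finite sums $\sum_jc_j\varphi(z_j,y_j)$, where $c_j>0$, $z_j\in S$, and $y_j$ is in the support of $f(x,y)dy$. Concentrating $\psi$ near the points $(z_j,y_j)$ shows that $\mathcal C$ lies in the closure of $\{I<\infty\}$. The statistic $H$ is continuous on the open set $\Omega$ where the denominator, or the determinant of the system, is nonzero. In view of \eqref{open}, it suffices to show that $H(\mathcal C\cap\Omega)=\R^q$. Choose affinely independent points $y_0,\ldots,y_q$ in the support of $f(x,y)dy$.

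For $r_n$ with a kernel of both signs, $\mathcal C$ contains all linear combinations of the vectors $(1,y_l)$. Thus $\mathcal C=\R^{q+1}$, and the claim is clear.

For $r_{n,p}$, fix $z_0\in S\setminus\{0\}$ with $K(z_0)>0$. For $\delta$ small, choose nodes $z_1,\ldots,z_N$ within distance $\delta$ of $z_0$, on which interpolation by polynomials of degree at most $p$ is uniquely solvable. Let $P_1,\ldots,P_N$ be their Lagrange polynomials. Give positive weights to the points $(z_j,y_l)$, and let $\bar y_j$ be the weighted mean response at $z_j$. Each $\bar y_j$ can be any interior point of the simplex with vertices $y_0,\ldots,y_q$.

The system is nonsingular and its solution interpolates the $\bar y_j$, so the value of $H$ is $\sum_jP_j(0)\bar y_j$. Since $p\geq1$,
\[
\sum_jP_j(0)=1,\qquad\sum_jP_j(0)(z_j-z_0)=-z_0.
\]
Hence $|P_j(0)|\geq\|z_0\|/(N\delta)$ for some $j$. Let this $\bar y_j$ range over a fixed small ball around the centre of the simplex, and put all the others at the centre. The values of $H$ then fill a ball with the same centre, whose radius tends to infinity as $\delta\to0$. Thus $H(\mathcal C\cap\Omega)=\R^q$, and Theorem \ref{t5}(ii) completes the proof. $\blacksquare$

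\end{document}
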